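# Exact quantum measure transport with potentials of fixed strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle can serve as a sampler if a potential steers its position density to a prescribed distribution. On a periodic box this is known to be possible to any accuracy, but with no bound on the potential as the target sharpens. Here we show that sharper targets do not need stronger potentials. In any dimension and any time $T$, every probability density is reached exactly, from every input state, by a continuous potential whose amplitude is bounded independently of both. For a uniform input, an amplitude of $2.79\,\hbar/T$ suffices for all targets, whatever the dimension, mass and box size, whereas $2.22\,\hbar/T$ does not. For every input, any root-mean-square strength above $\pi\hbar/(\sqrt2\,T)$ suffices, and in one dimension this constant is optimal. Singular targets, such as empirical distributions, are approximated arbitrarily well within the same bounds.

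---

Many generative models draw samples by carrying a simple reference distribution to a complicated target. Savinson et al. [1] proposed to let the Schrödinger equation do this, a scheme they call quantum measure transport (QMT). They work on a periodic box in one or two dimensions, with a smooth input that has no zeros. They prove that every smooth, strictly positive density is reached exactly, and that every probability measure is reached within any Wasserstein distance $\delta>0$. However, their potential contains the term $\Delta\sqrt\rho/\sqrt\rho$, and they point out that the theorem gives no bound uniform in $\delta$. It therefore leaves open whether a device with a finite range of potentials can be universal.

Control theory offers related results, mostly under the additional restriction that the potential combines finitely many fixed profiles. Beauchard and Pozzoli [2] proved approximate controllability in $L^2$ on tori in arbitrarily short time. In one dimension, exact controllability is known for more regular states, locally [3] and, more recently, globally [4,5]. These theorems do not bound the control uniformly over all targets. Resonant driving gives bounds on the time integral of the control that do not depend on the accuracy [6,7], but they depend on the energy levels involved, and the time grows with the accuracy. On $\mathbb R^d$ there is an obstruction: Lampart [8] showed that the states reachable with bounded potentials form a set with empty interior.

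Here we prove that on the periodic box one fixed range of potentials serves all targets in a fixed time. We also remove all smoothness and positivity assumptions from the exact result of ref. [1], allow any dimension, and determine the optimal root-mean-square strength in one dimension.

## Principles of transport at fixed strength

A particle in a periodic box $\Omega$ of side $L$ and dimension $d\ge1$ obeys

$$i\hbar\,\partial_t\psi=-\frac{\hbar^2}{2m}\Delta\psi+V(x,t)\psi,\qquad 0\le t\le T. \tag{1}$$

We measure the real potential $V$ by its amplitude $\|V\|_\infty$, or by its root mean square $\|V\|_{\rm rms}$ over $\Omega\times[0,T]$.

Our main result is Theorem 14 (Supplementary Note 3). Take any normalized input in $L^2$, any probability density $\rho\in L^1$ and any $\eta>0$. Then each of the bounds

$$\|V\|_\infty\le C,\qquad \|V\|_{\rm rms}\le\Big(\frac{\pi}{\sqrt2}+\eta\Big)\frac\hbar T,\qquad \|V\|_\infty\le\Big(\frac{\pi^{3/2}}2B+\eta\Big)\frac\hbar T \tag{2}$$

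is met by some continuous potential for which $|\psi(T)|^2=\rho$. The constant $C$ depends on neither the input nor the target. The third bound concerns smooth inputs, and $B^2$ is the ratio of peak to mean intensity of the freely evolving input. Thus $B=1$ for a uniform input. Under the first bound, the entire final wavefunction can be prescribed (Theorem 13). Arbitrary probability measures are approximated by smooth potentials with the same bounds (Corollary 15).

The basic potential is a volume hologram (Supplementary Notes 1 and 2). We give the target wave a large momentum, propagate it backwards, and take $V$ proportional to its interference with the freely evolving input. The fast wave circles the box many times, so every coupling averages out except the one between these two waves. This mechanism is familiar from the coupled-wave and mode theories of thick holograms [9,10], and it gives the second bound.

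Such a hologram is large wherever the target wave is large. We therefore cut the target into many pieces and give them very different momenta. At most times their sum is nearly a Gaussian speckle field. Clipping a Gaussian signal leaves a linear response plus an uncorrelated distortion, as Bussgang observed [11]. We show that this distortion is off resonance, which gives the third bound.

To remove the remaining error, we store some amplitude in one fast plane wave (Supplementary Note 3). Scattering from this reservoir turns the real potential into a freely chosen complex source. Strichartz estimates without derivative loss [12–14] keep the source bounded.

## A speed limit for sampling

The Mandelstam–Tamm argument [15] requires $T\|V\|_\infty\ge\pi\hbar/2$ to make a state orthogonal to its free evolution. For sampling we prove a stronger limit (Theorem 17, Supplementary Note 4). To approach any singular distribution from any input, $T\|V\|_\infty$ must asymptotically be at least $\pi\hbar/\sqrt2$. For a uniform input, the third bound in (2) is therefore within a factor $\sqrt{\pi/2}\approx1.25$ of optimal in every dimension. In one dimension the same limit holds for $T\|V\|_{\rm rms}$, so the second bound is sharp for every input.

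## Discussion and outlook

Ref. [1] samples high-dimensional distributions through successive one-dimensional conditional densities, which can be narrow or discontinuous. By (2), all of them are realized within one range of potentials, however many coordinates there are. A target-independent bound also holds for approximate transport with absorbing layers (Proposition 9).

The price of a sharp target is spatial resolution. Our potentials oscillate very rapidly, and no family with a common modulus of continuity can be universal (Remark 18). We do not estimate the resolution needed, so in optics the results concern the ideal paraxial model. Periodicity also matters, since Theorem 13 is false on $\mathbb R^d$ [8]. Two constants remain undetermined: the best amplitude for a uniform input, which lies between $\pi/\sqrt2$ and $\pi^{3/2}/2$ in units of $\hbar/T$, and the best root-mean-square strength for $d\ge2$.

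## Methods

**Units and conventions.** Rescaling space and time leaves $TV/\hbar$ unchanged and turns (1) into

$$i\partial_t\psi=-\Delta\psi+V\psi,\qquad\psi(0)=\psi_0,\qquad \Omega=\mathbb R^d/(2\pi\mathbb Z)^d. \tag{3}$$

We give $\Omega$ total measure one and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\langle f,g\rangle=\int\bar fg$ and $U(t)=e^{it\Delta}$. The norm $\|\cdot\|_\infty$ is taken over all variables, and $\|V\|_{\rm rms}^2=T^{-1}\int_0^T\|V(t)\|_2^2\,dt$. A *state* is a unit vector of $L^2(\Omega)$. For states $f,g$,

$$\big\||f|-|g|\big\|_2^2\le\big\||f|^2-|g|^2\big\|_1\le2\|f-g\|_2. \tag{4}$$

Solutions are understood in $C([0,T];L^2)$ through Duhamel's formula. For bounded real $V$ the evolution is unitary, and changing $V$ uniformly by $\epsilon$ changes $\psi(T)$ by at most $\epsilon T$.

A *pulse* on a time interval is a smooth real potential that vanishes near both ends. A potential is *admissible* if it is real, continuous on $\Omega\times[0,T]$, smooth for $t<T$ and zero near $t=0$.

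**Results used without proof.** Beyond textbook analysis, we use three results.

*Strichartz estimate.* For each $d$ there are $r>2$ and $K<\infty$ such that

$$\int_0^{2\pi}\|U(t)f\|_r^r\,dt\le K\|f\|_2^r\qquad\text{for all }f\in L^2(\Omega). \tag{5}$$

This is due to Zygmund [12] for $d=1$, with $r=4$, and to Yang [13, Theorem 1.7] for $d\ge2$, with $r=2+2/d$ (see also [14]). The case $d\ge2$ enters only through Lemma 11, so Supplementary Notes 1, 2 and 4 do not depend on it.

*Lindeberg's inequality* [16]. Let $X_j$ be finitely many independent centred real random variables, and let $\gamma$ be a centred Gaussian with the variance of $\sum X_j$. For $F\in C^3(\mathbb R)$,

$$\Big|\mathbb EF\Big(\sum X_j\Big)-\mathbb EF(\gamma)\Big|\le\|F'''\|_\infty\sum\mathbb E|X_j|^3. \tag{6}$$

*Christ–Kiselev lemma* [17]. Suppose an integral operator in time is bounded from $L^p$ to $L^q$, for Banach-space-valued functions, with $p<q$. Restricting its kernel to $s<t$ increases its norm by at most a factor that depends only on $p$ and $q$.

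---

# Supplementary information

## Supplementary Note 1. Free waves and resonant averaging

This note collects the tools used in all constructions. We recall two standard estimates and then identify the part of a rapidly oscillating source that affects the evolution.

### 1.1 Basic estimates

The first estimate goes back to refs. [12,18].

**Lemma 1 (Fourth moment on the circle).** *If $d=1$ and $I$ is an interval with $|I|\le1$, then $\int_I\|U(t)f\|_4^4\,dt\le8|I|^{1/2}\|f\|_2^4$.*

*Proof.* Let $\|f\|_2=1$. The $l$-th Fourier coefficient of $|U(t)f|^2$ is

$$c_l(t)=\sum_n\hat f(n+l)\overline{\hat f(n)}\,e^{-i(2nl+l^2)t}.$$

We have $|c_l|\le1$. For $l\ne0$, the function $|c_l|^2$ has period $\pi/|l|$ and mean $s_l=\sum_n|\hat f(n+l)\hat f(n)|^2$, and $\sum_l s_l\le1$. In $\sum_l\int_I|c_l|^2$, the terms with $|l|\le|I|^{-1/2}$ therefore contribute at most $3|I|^{1/2}$. The others contribute at most $|I|+\pi|I|^{1/2}$. ∎

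For $R\in L^1([0,T];L^2)$, define the seminorm

$$[R]=\sup_{0\le t\le T}\Big\|\int_0^tU(-s)R(s)\,ds\Big\|_2 .$$

**Lemma 2 (Stability).** *Let $V$ be bounded with $\operatorname{Im}V\le0$, and let $\psi$ solve (3). If $i\partial_t\Psi=-\Delta\Psi+V\Psi-R$ and $\Psi(0)=\psi_0$, then*

$$\|\psi(T)-\Psi(T)\|_2\le(1+T\|V\|_\infty)[R].$$

*Proof.* The function $z(t)=-i\int_0^tU(t-s)R(s)\,ds$ has norm at most $[R]$. The sum $\Psi+z$ solves (3) with the additional source $-Vz$. The propagator of (3) is a contraction, so $\|\psi(T)-\Psi(T)-z(T)\|_2\le T\|V\|_\infty[R]$. ∎

### 1.2 The resonant projection

Fix $J\ge1$. Let $\mathbb X=\Omega\times(\Omega\times\mathbb R/2\pi\mathbb Z)^J$, with coordinates $(x,y_1,\theta_1,\dots,y_J,\theta_J)$. We write $\mathbb E$ for the uniform average over $\mathbb X$, under which the coordinates are independent.

For an integer $N\ge2$, let the $dJ$ components of $k_1,\dots,k_J\in\mathbb Z^d$ be the numbers $N^{3^s}$, $1\le s\le dJ$. By uniqueness of ternary expansions, distinct monomials of degree at most two in these components are distinct powers of $N$. Hence every fixed nonconstant polynomial of degree at most two in $k_1,\dots,k_J$ tends to infinity in modulus as $N\to\infty$.

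For $G\in C(\mathbb X\times[0,T])$, let $G^N(x,t)$ be the result of substituting

$$y_j=x-2(t-T)k_j,\qquad\theta_j=k_j\cdot x-(t-T)|k_j|^2 .$$

If $a$ solves the free equation, then so does $(e^{i\theta_j}a(y_j,t))^N$, by Galilean invariance. At each time, define

$$\Pi G=\mathbb E[G\mid x]+\sum_{j=1}^Je^{i\theta_j}\,\mathbb E[e^{-i\theta_j}G\mid y_j].$$

This is the orthogonal projection in $L^2(\mathbb X)$ onto the span of the characters $e^{in\cdot x}$ and $e^{i(n\cdot y_j+\theta_j)}$. The next lemma is a form of the rotating-wave approximation [7], with large momenta in place of long times.

**Lemma 3 (Averaging).** *For $G\in C(\mathbb X\times[0,T])$,*

$$\lim_{N\to\infty}\int_0^T\!\!\int_\Omega G^N=\int_0^T\mathbb EG\,dt,\qquad\limsup_{N\to\infty}\,[G^N]^2\le T\int_0^T\mathbb E|\Pi G|^2\,dt .$$

*Proof.* We prove the first limit and the claim $[(G-\Pi G)^N]\to0$. The inequality then follows from $[(\Pi G)^N]^2\le T\int_0^T\int_\Omega|(\Pi G)^N|^2$ and the first limit applied to $|\Pi G|^2$.

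Both statements are stable under uniform approximation of $G$, because $\|\Pi G\|_\infty\le(J+1)\|G\|_\infty$. We may therefore take

$$G=c(t)\exp i\Big(n_0\cdot x+\sum_{j\ge1}(n_j\cdot y_j+m_j\theta_j)\Big),\qquad c\in C^1 .$$

Put $n=n_0+\dots+n_J$. Then $G^N=c(t)e^{i\xi\cdot x-iE(t-T)}$, where

$$\xi=n+\sum_j m_jk_j,\qquad E=\sum_j(2n_j\cdot k_j+m_j|k_j|^2).$$

If some $m_j\neq0$, then $\xi\ne0$ for large $N$. If all $m_j$ vanish but some $n_j$ with $j\ge1$ does not, then $|E|\to\infty$. In the remaining case $G^N=G$. This proves the first limit.

Integration by parts in time gives $[G^N]\to0$ unless the polynomial

$$|\xi|^2-E=|n|^2+2\sum_j(m_jn-n_j)\cdot k_j+\sum_j(m_j^2-m_j)|k_j|^2+2\sum_{i<j}m_im_j\,k_i\cdot k_j$$

is constant. It is constant precisely when all $m_j\in\{0,1\}$, at most one of them is nonzero, and $n_j=m_jn$ for all $j\ge1$. If all $m_j$ vanish, the character is then $e^{in_0\cdot x}$. If $m_j=1$, then $n_i=0$ for $1\le i\ne j$, and $n_j=n$ forces $n_0=0$, so the character is $e^{i(n_j\cdot y_j+\theta_j)}$. These are exactly the characters fixed by $\Pi$, and $\Pi$ annihilates all others. ∎

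## Supplementary Note 2. Holographic potentials

This note proves the two explicit bounds in (2), up to an arbitrarily small error in the density. Supplementary Note 3 removes that error.

### 2.1 Coupling two waves

Let $\phi\in C(\Omega\times[0,T])$ satisfy $\|\phi(t)\|_2=1$ for all $t$. We regard it as a function on $\mathbb X$ through the coordinate $x$. Let $f_1,\dots,f_J$ be smooth functions with disjoint supports and $\sum\|f_j\|_2^2=1$. Set

$$a_j(t)=U(t-T)f_j,\qquad Z=\sum_je^{i\theta_j}a_j(y_j,t),\qquad\Lambda(t)=\sum_j\|a_j(t)\|_4^4 .$$

Then $Z^N$ is a free wave with $|Z^N(T)|^2=\sum|f_j|^2$ for every $N$. Moreover, $\Pi Z=Z$ and $\Pi\phi=\phi$. For real $H\in C(\mathbb X\times[0,T])$, define the defect $\mathcal D(H)\ge0$ by

$$\mathcal D(H)^2=T\int_0^T\mathbb E\big(|\Pi(H\phi)-Z|^2+|\Pi(HZ)-\phi|^2\big)\,dt .$$

**Proposition 4 (Two-wave coupling).** *Suppose that $\phi(t)=U(t)\psi_0$. Let $\omega\in C([0,T])$ be real with $\int_0^T\omega=\pi/2$. The solutions $\psi_N$ of (3) with $V=\omega H^N$ satisfy*

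$$\limsup_{N\to\infty}\|\psi_N(T)+iZ^N(T)\|_2\le\big(1+T\|\omega\|_\infty\|H\|_\infty\big)\|\omega\|_\infty\,\mathcal D(H).$$

*Proof.* Let $\vartheta(t)=\int_0^t\omega$ and $\Psi=\phi\cos\vartheta-iZ^N\sin\vartheta$. Then $\Psi(0)=\psi_0$ and $\Psi(T)=-iZ^N(T)$. The residual $V\Psi-(i\partial_t+\Delta)\Psi$ equals $R^N$, where

$$R=\omega\cos\vartheta\,(H\phi-Z)-i\omega\sin\vartheta\,(HZ-\phi).$$

Lemma 3 and the Cauchy–Schwarz inequality give $\limsup[R^N]\le\|\omega\|_\infty\mathcal D(H)$. Apply Lemma 2. ∎

### 2.2 Linear and clipped holograms

**Lemma 5 (Linear hologram).** *If $J=1$ and $H=2\operatorname{Re}(\bar\phi Z)$, then $\mathcal D(H)=0$, and $\mathbb EH^2=2$ at all times.*

*Proof.* We have $H\phi=|\phi|^2Z+\phi^2\bar Z$ and $HZ=\phi|Z|^2+\bar\phi Z^2$. The projection $\Pi$ annihilates the terms containing $\bar Z$ and $Z^2$. It sends the other two to $Z$ and $\phi$, because $\mathbb E|\phi|^2=\mathbb E|Z|^2=1$. Similarly, $\mathbb EH^2=2\,\mathbb E|\phi|^2\,\mathbb E|Z|^2=2$. ∎

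Let $\gamma$ be a centred Gaussian of variance $1/2$. A *clipping function* is a smooth odd $h:\mathbb R\to\mathbb R$ with compactly supported derivative and $\mathbb E[\gamma h(\gamma)]=1$. Gaussian integration by parts gives $\mathbb Eh'(\gamma)=2$. Since $\mathbb E|\gamma|=1/\sqrt\pi$, smoothing and rescaling $\sqrt\pi\operatorname{sign}$ gives clipping functions with $\|h\|_\infty$ arbitrarily close to $\sqrt\pi$.

**Lemma 6 (Clipped hologram).** *Let $h$ be a clipping function. Put $\sigma=\phi/|\phi|$, with $\sigma=1$ where $\phi=0$, and*

$$H=|\phi|\,h\big(\operatorname{Re}(\bar\sigma Z)\big).$$

*Then $H$ is continuous, $\|H\|_\infty\le\|\phi\|_\infty\|h\|_\infty$, and $\mathcal D(H)^2\le C_hT\int_0^T\Lambda\,dt$, where $C_h$ depends only on $h$.*

*Proof.* The bound on $H$ and its continuity at the zeros of $\phi$ hold because $h$ is bounded. Fix $t$. All implied constants below depend only on $h$.

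Write $X=\operatorname{Re}Z=\sum X_j$, with $X_j=\operatorname{Re}(e^{i\theta_j}a_j(y_j))$. The $X_j$ are independent and centred, and their variances sum to $1/2$. By the Cauchy–Schwarz inequality,

$$\sum\mathbb E|X_j|^3\le\sum\|a_j\|_2\|a_j\|_4^2\le\Lambda^{1/2}.$$

Applying (6) to $sh(s)$ and to $h'(s)$ gives

$$\mathbb E[Xh(X)]=1+O(\Lambda^{1/2}),\qquad\mathbb Eh'(X)=2+O(\Lambda^{1/2}). \tag{S1}$$

Adding $\pi$ to all the $\theta_j$ changes the signs of $Z$ and $H$. Hence $\mathbb E[H\phi\mid x]=0$ and $\mathbb E[e^{-i\theta_j}HZ\mid y_j]=0$.

Adding $\arg\sigma(x)$ to all the $\theta_j$ preserves the measure on $\mathbb X$. It replaces $Z$ by $\sigma Z$ and $H$ by $|\phi|h(X)$. Since $Z$ and $\bar Z$ have the same law, and $\mathbb E|\phi|^2=1$, we obtain

$$\Pi(HZ)=\phi\,\mathbb E[Xh(X)],\qquad\Pi(H\phi)=\sum_je^{i\theta_j}b_j(y_j),\qquad b_j=\mathbb E[e^{-i\theta_j}h(X)\mid y_j].$$

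By (S1), $\mathbb E|\Pi(HZ)-\phi|^2=O(\Lambda)$.

To compute $b_j$, expand $h(X)=h(X-X_j)+X_jh'(X-X_j)+O(|a_j|^2)$. The variable $X-X_j$ is independent of $(y_j,\theta_j)$, and $\mathbb E[e^{-i\theta_j}X_j\mid y_j]=a_j/2$. Thus

$$b_j=\tfrac12a_j\,\mathbb Eh'(X-X_j)+O(|a_j|^2).$$

By (S1) and the boundedness of $h''$, we have $\mathbb Eh'(X-X_j)=2+O(\Lambda^{1/2}+\|a_j\|_2)$. Therefore

$$\mathbb E|\Pi(H\phi)-Z|^2=\sum_j\|b_j-a_j\|_2^2=O\Big(\sum_j\big(\Lambda\|a_j\|_2^2+\|a_j\|_2^4+\|a_j\|_4^4\big)\Big)=O(\Lambda).\qquad∎$$

**Lemma 7 (Cutting the target).** *For every probability density $\rho$ and every $\epsilon>0$, the number $J$ and the functions $f_j$ can be chosen so that*

$$\Big\|\sum|f_j|^2-\rho\Big\|_1<\epsilon,\qquad\int_0^T\Lambda\,dt<\epsilon .$$

*Proof.* Approximating $\sqrt\rho$ in $L^2$, choose a normalized trigonometric polynomial $g$ with $\||g|^2-\rho\|_1<\epsilon/2$. Divide the circle of the first coordinate into $J$ equal arcs. Let $\chi_j$ be a smooth function of that coordinate with values in $[0,1]$, supported inside the $j$-th arc and equal to one on all but a fraction $1/J$ of it.

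Put $f_j=c_Jg\chi_j$, where $c_J$ is the normalizing constant. As $J\to\infty$, we have $c_J\to1$ and $\sum|f_j|^2\to|g|^2$ in $L^1$.

By Galilean invariance, $\|U(t)(e^{in\cdot x}\chi_j)\|_4=\|U(t)\chi_j\|_4$. Hence

$$\|a_j(t)\|_4\le c_J\|\hat g\|_{\ell^1}\|U(t-T)\chi_j\|_4 .$$

The function $\chi_j$ depends on one variable and $\|\chi_j\|_2^4\le J^{-2}$. Lemma 1 therefore gives $\int_0^T\Lambda\le8(T+1)c_J^4\|\hat g\|_{\ell^1}^4/J$, which tends to zero. ∎

**Proposition 8 (Approximate transport at fixed strength).** *Let $T,\eta>0$. There is $\tau\in(0,T)$ with the following property. For every state $\psi_0$, probability density $\rho$ and $\epsilon>0$, some pulse on $[0,T-\tau]$, extended by zero, satisfies $\||\psi(T)|^2-\rho\|_1<\epsilon$ and*

$$T\|V\|_{\rm rms}\le\frac\pi{\sqrt2}+\eta .$$

*If $\psi_0$ is smooth, this bound can be replaced by*

$$T\|V\|_\infty\le B\Big(\frac{\pi^{3/2}}2+\eta\Big),\qquad B=\max_{\Omega\times[0,T]}|U(t)\psi_0| .$$

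*Proof.* Choose $\tau$, a smooth $\omega\ge0$ supported in $(0,T-\tau)$ with integral $\pi/2$, and a clipping function $h$, such that

$$\sqrt2\,T\|\omega\|_\infty<\frac\pi{\sqrt2}+\eta,\qquad T\|\omega\|_\infty\|h\|_\infty<\frac{\pi^{3/2}}2+\eta .$$

For the first bound, unitarity and (4) allow us to assume that $\psi_0$ is smooth. Let $\phi=U(t)\psi_0$. Take $J=1$, a smooth state $f_1$ with $\||f_1|^2-\rho\|_1<\epsilon/2$, and the linear hologram $H$. By Proposition 4, Lemma 5 and (4), the potential $\omega H^N$ has the required accuracy for large $N$. By Lemma 3, its mean square tends to $2T^{-1}\int\omega^2\le2\|\omega\|_\infty^2$.

For the second bound, use the clipped hologram. Its bound $B\|h\|_\infty$ does not depend on $J$ or the $f_j$. By Lemmas 6 and 7, we can make both $\|\sum|f_j|^2-\rho\|_1$ and the right-hand side in Proposition 4 smaller than $\epsilon/4$. Then take $N$ large.

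Finally, replace $H^N$ by a uniformly close smooth real function. All strict inequalities persist. ∎

### 2.3 Absorbing layers

Ref. [1] also treats equation (3) with $V-iW$ in place of $V$, where $W\ge0$ is a smooth function on $\Omega$.

**Proposition 9 (Fixed strength with absorption).** *Let $\psi_0$ be a smooth state. Let $\phi(t)$ be its absorbing evolution with $V=0$, normalized at each time. For every probability density $\rho$ and all $\epsilon,\eta>0$, there is a smooth real $V$ with*

$$\|V\|_\infty\le(\sqrt\pi+\eta)\,\|\phi\|_\infty\Big(\frac\pi{2T}+\frac{\|W\|_\infty}2\Big)$$

*whose terminal density, conditioned on survival, is within $\epsilon$ of $\rho$ in $L^1$.*

*Proof.* Put $w(t)=\int W|\phi(t)|^2$ and $w_0=\int W$. Then $i\partial_t\phi=-\Delta\phi-i(W-w)\phi$. Let

$$\omega(t)=\frac\pi{2T}-\frac{w(t)-w_0}2\sin\frac{\pi t}T .$$

The system $\dot\alpha=-w\alpha-\omega\beta$, $\dot\beta=-w_0\beta+\omega\alpha$, started at $(1,0)$, has the solution $(\alpha,\beta)=s(t)(\cos\vartheta,\sin\vartheta)$. Here $\vartheta=\pi t/2T$ and $\dot s=-(w\cos^2\vartheta+w_0\sin^2\vartheta)s$, so $e^{-T\|W\|_\infty}\le s\le1$.

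Take the clipped hologram $H$ with $\|h\|_\infty<\sqrt\pi+\eta$, and let $V=\omega H^N$. In the absorbing equation, $\Psi=\alpha\phi-i\beta Z^N$ has residual $R^N$, where

$$R=\omega\alpha(H\phi-Z)-i\omega\beta(HZ-\phi)-\beta(W-w_0)Z .$$

The projection $\Pi$ annihilates the last term. As in Proposition 8, Lemmas 2, 3, 6 and 7 make $\psi(T)$ arbitrarily close to $-is(T)Z^N(T)$, and $|Z^N(T)|^2$ arbitrarily close to $\rho$. The number $s(T)>0$ is fixed, so normalizing $\psi(T)$ and smoothing $V$ completes the proof. ∎

If $\rho$ vanishes outside a detector window, the same conclusion follows for the density conditioned on detection in that window.

## Supplementary Note 3. Exact controllability and universal approximation

This note proves the main theorem. We first control an auxiliary system, then pass to exact control of wavefunctions, and finally combine this with the holograms of Supplementary Note 2.

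### 3.1 A plane wave as a reservoir

For a bounded measurable complex function $F(x,t)$, consider the following system for $(\phi,b)\in L^2(\Omega)\times\mathbb C$:

$$i\partial_t\phi=-\Delta\phi+bF,\qquad i\dot b=\langle F,\phi\rangle. \tag{S2}$$

The coupling is self-adjoint with norm $\|F(t)\|_2$. The evolution is therefore unitary and depends continuously on $F\in L^1([0,T];L^2)$.

**Lemma 10 (Realizing the reservoir).** *Suppose that (S2) takes $(\psi_0,0)$ to $(\psi_1,0)$ in time $T$. For every $\epsilon>0$, there is a pulse $V$ with $\|V\|_\infty\le2\|F\|_\infty$ such that the solution of (3) satisfies $\|\psi(T)-\psi_1\|_2<\epsilon$.*

*Proof.* Replace $\psi_0$ by a nearby smooth function. Mollify $F$ and cut it off near $t=0$ and $t=T$, which does not increase $\|F\|_\infty$. The new solution $\phi$ is continuous on $\Omega\times[0,T]$, and $(\phi(T),b(T))$ is as close to $(\psi_1,0)$ as we wish.

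Take $J=1$, write $\theta=\theta_1$, and set

$$V=(Fe^{-i\theta}+\bar Fe^{i\theta})^N,\qquad\Psi=(\phi+be^{i\theta})^N .$$

The residual of $\Psi$ is $R^N$, where

$$R=F\phi\,e^{-i\theta}+\big(\bar F\phi-\langle F,\phi\rangle\big)e^{i\theta}+b\bar Fe^{2i\theta}.$$

Since $\Pi R=0$, Lemmas 2 and 3 show that the solution of (3) started at $\phi(0)$ differs from $\Psi$ by $o(1)$ at time $T$ as $N\to\infty$. Also $\|\Psi(T)-\phi(T)\|_2=|b(T)|$. Unitarity lets us return to the original $\psi_0$. ∎

The next lemma refines the classical bounded-interpolation property of $\Lambda(p)$ sets [19], which is also used for the paraboloid in ref. [20]. Its last inequality controls the path as well as the endpoint.

**Lemma 11 (Bounded sources).** *Let $I$ be an interval of length $\tau$, and let $0<\kappa\le1$. There is $A=A(d,\tau,\kappa)$ such that every $f\in L^2(\Omega)$ admits $g\in L^\infty(\Omega\times I)$ with*

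$$\int_IU(-t)g(t)\,dt=f,\qquad\|g\|_\infty\le A\|f\|_2,\qquad\int_I\big\|g(t)-\tau^{-1}U(t)f\big\|_2\,dt\le\kappa\|f\|_2 .$$

*Proof.* Let $\Gamma f$ equal $\tau^{-1}U(t)f$ where $|U(t)f|\le\lambda\|f\|_2$, and zero elsewhere. By (5) and time periodicity, the integral of $|U(t)f|^2$ over the discarded part of $\Omega\times I$ is at most $C(d,\tau)\lambda^{2-r}\|f\|_2^2$. We can therefore fix $\lambda=\lambda(d,\tau,\kappa)$ such that

$$\int_I\|\Gamma f-\tau^{-1}U(t)f\|_2\,dt\le\frac\kappa4\|f\|_2\qquad\text{for all }f .$$

Set $f_0=f$ and $f_{n+1}=f_n-\int_IU(-t)\Gamma f_n\,dt$. Then $\|f_n\|_2\le(\kappa/4)^n\|f\|_2$. The sum $g=\sum_{n\ge0}\Gamma f_n$ has the first property by telescoping, and the second with $A=2\lambda/\tau$. The third follows because $\int_I\|\Gamma f_n\|_2\,dt\le\|f_n\|_2$ and $\kappa/4+\sum_{n\ge1}(\kappa/4)^n\le\kappa$. ∎

**Proposition 12 (Control of the reservoir system).** *For any states $\psi_0,\psi_1$, there is an $F$ that takes $(\psi_0,0)$ to $(\psi_1,0)$ in time $T$ and satisfies*

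$$\|F\|_\infty\le C(d,T)\,\|\psi_1-U(T)\psi_0\|_2^{1/2}.$$

*Proof.* With $p=U(-t)\phi$ and $v=U(-t)F$, the system becomes

$$i\dot p=bv,\qquad i\dot b=\langle v,p\rangle,\qquad\|p\|_2^2+|b|^2=1 .$$

We must move $p$ from $p_0=\psi_0$ to $p_3=U(-T)\psi_1$. We may assume $p_3\ne p_0$ and write $\|p_3-p_0\|_2=32\beta^2$ with $0<\beta\le1/4$. Divide $[0,T]$ into three equal intervals. On each we use Lemma 11 with $\kappa=1/640$.

*Filling the reservoir.* On the first interval, take $F=\beta g$, where $g$ is the source for $f=p_0$. Then $\int v\,dt=\beta p_0$ and $\int\|v\|_2\,dt\le2\beta$. The equations give successively

$$|b(t)|\le2\beta,\qquad\|p(t)-p_0\|_2\le4\beta^2,\qquad|b(T/3)+i\beta|\le8\beta^3\le\beta/2 .$$

We thus reach a point $(p_1,b_1)$ with $\|p_1-p_0\|_2\le4\beta^2$ and $|b_1|\ge\beta/2$.

*Emptying the reservoir.* Apply the same argument backwards on the third interval. It gives a control that takes some $(p_2,b_2)$ to $(p_3,0)$, with $\|p_2-p_3\|_2\le4\beta^2$ and $|b_2|\ge\beta/2$. Both controls are bounded by $A\beta$.

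*Joining the two.* We have $\|p_2-p_1\|_2\le40\beta^2$, and both $p_1$ and $p_2$ have norm at most $1-\beta^2/8$. On the middle interval, let $g$ be the source for $f=p_2-p_1$, and define

$$p(t)=p_1+\int_{T/3}^tU(-s)g(s)\,ds .$$

This path ends at $p_2$ and stays within $40\kappa\beta^2=\beta^2/16$ of the segment from $p_1$ to $p_2$. Hence $1-\|p(t)\|_2^2\ge\beta^2/16$.

Solve $\dot b=-\langle\dot p,p\rangle/\bar b$ starting from $b_1$. This equation preserves $\|p\|_2^2+|b|^2=1$. Therefore $|b|\ge\beta/4$, and the solution exists on the whole interval. The pair $(p,b)$ solves the system with $F=ig/b$, and $\|F\|_\infty\le160A\beta$.

At time $2T/3$ we have $b=\zeta b_2$ with $|\zeta|=1$. The system is invariant under $(b,F)\mapsto(\zeta b,\bar\zeta F)$. Multiplying the control on the third interval by $\bar\zeta$ completes the path to $(p_3,0)$. ∎

### 3.2 Exact transport

**Theorem 13 (Uniform exact controllability).** *For every $d\ge1$ and $T>0$, there is $C_0(d,T)$ with the following property. For any states $\psi_0,\psi_1$, some admissible potential gives $\psi(T)=\psi_1$ and satisfies*

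$$\|V\|_\infty\le C_0(d,T)\,\|\psi_1-U(T)\psi_0\|_2^{1/2}\le\sqrt2\,C_0(d,T).$$

*Proof.* Put $t_n=(1-2^{-n})T$ and $\ell_n=\|U(T-t_n)\psi(t_n)-\psi_1\|_2$. If $\ell_0=0$, take $V=0$. Otherwise we construct $V$ successively on the intervals $[t_n,t_{n+1}]$.

Apply Proposition 12 and Lemma 10 on $[t_n,t_{n+1}]$ with target $U(t_{n+1}-T)\psi_1$. They give a pulse of amplitude at most $K_n\ell_n^{1/2}$ that makes $\ell_{n+1}$ as small as we wish. Here $K_n\ge1$ depends only on $d$, $T$ and $n$. We require

$$\ell_{n+1}\le4^{-n-1}K_{n+1}^{-2}\,\ell_0 .$$

The pulse with $n=0$ then has amplitude at most $K_0\ell_0^{1/2}$, and those with $n\ge1$ have amplitude at most $2^{-n}\ell_0^{1/2}$. Their concatenation, with $V(\cdot,T)=0$, is admissible. Its solution is continuous in $L^2$ on $[0,T]$, so $\ell_n\to0$ gives $\psi(T)=\psi_1$. ∎

**Theorem 14 (Exact universal transport at fixed strength).** *Let $d\ge1$ and $T,\eta>0$. Let $\psi_0$ be any state and $\rho\in L^1(\Omega)$ any probability density. Each of the following bounds is met by some admissible potential for which $|\psi(T)|^2=\rho$ almost everywhere:*

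*(a) $\|V\|_\infty\le\sqrt2\,C_0(d,T)$;*

*(b) $T\|V\|_{\rm rms}\le\pi/\sqrt2+\eta$;*

*(c) $T\|V\|_\infty\le\tfrac12\pi^{3/2}B+\eta$, provided that $\psi_0$ is smooth, with $B=\max_{\Omega\times[0,T]}|U(t)\psi_0|$.*

*Proof.* Part (a) is Theorem 13 with $\psi_1=\sqrt\rho$.

For (b), apply Proposition 8 with $\eta/2$ in place of $\eta$. For (c), apply it with $\eta/(2B)$. This fixes $\tau$. For any $\epsilon>0$ we obtain a pulse on $[0,T-\tau]$ such that $q=U(\tau)\psi(T-\tau)$ satisfies $\||q|^2-\rho\|_1<\epsilon$.

Let $\psi_1=\sqrt\rho\,q/|q|$, with $q/|q|=1$ where $q=0$. By (4), $\|\psi_1-q\|_2\le\epsilon^{1/2}$. Theorem 13 on $[T-\tau,T]$ takes $\psi(T-\tau)$ exactly to $\psi_1$, with amplitude at most $C_0(d,\tau)\epsilon^{1/4}$. Choose $\epsilon$ so that this is at most $\eta/(2T)$, and concatenate the two potentials. ∎

### 3.3 Universal approximation

**Corollary 15 (Arbitrary measures).** *Let $\mu$ be any probability measure on $\Omega$, and let $\delta>0$. Each bound of Theorem 14 is met by a smooth real potential with $W_2(|\psi(T)|^2dx,\mu)<\delta$.*

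*Proof.* As in ref. [1], convolution with the heat kernel gives a density $\rho$ within $\delta/2$ of $\mu$ in the quadratic Wasserstein distance $W_2$. Apply Theorem 14 with $\eta/2$. Approximate the resulting potential uniformly by a smooth one of no larger amplitude. The terminal density changes arbitrarily little in $L^1$, and $W_2^2$ is at most $(\operatorname{diam}\Omega)^2$ times the $L^1$ distance. ∎

For (b) and (c), Proposition 8 can replace Theorem 14 in this proof. These two cases of the corollary therefore do not depend on ref. [13].

## Supplementary Note 4. Lower bounds

This note proves the speed limit. To approach a singular measure, all probability must escape to infinite momentum. A real potential draws on only one quadrature of the escaping wave, and that quadrature carries half of its intensity.

### 4.1 Waves that escape to high momentum

**Lemma 16 (Equipartition).** *Let $z_n:[0,T]\to L^2(\Omega)$ be uniformly bounded and equicontinuous, with $z_n(t)\rightharpoonup0$ for each $t$. Put $w_n(t)=U(t)z_n(t)$. For every interval $I\subset[0,T]$ and every $l\in\mathbb Z^d$,*

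$$\int_I\!\int_\Omega e^{-il\cdot x}w_n^2\to0 .$$

*If $d=1$ and $l\ne0$, the same holds with $|w_n|^2$ in place of $w_n^2$.*

*Proof.* By equicontinuity and subdivision of $I$, it suffices to treat $z_n$ independent of time. The two integrals are then

$$\sum_\nu\hat z_n(\nu)\hat z_n(l-\nu)\int_Ie^{-i(|\nu|^2+|l-\nu|^2)t}dt,\qquad\sum_\nu\hat z_n(\nu+l)\overline{\hat z_n(\nu)}\int_Ie^{-i(2\nu l+l^2)t}dt .$$

In both cases the time integral tends to zero as $|\nu|\to\infty$. By the Cauchy–Schwarz inequality, the tails of the sums are small uniformly in $n$. Each fixed term tends to zero by weak convergence. ∎

### 4.2 The speed limit

**Theorem 17 (Speed limit for singular targets).** *Let $\psi_0$ be any state, and let $\mu$ be a probability measure that is singular with respect to Lebesgue measure. Let $V_n$ be real potentials, each bounded, whose solutions satisfy $|\psi_n(T)|^2dx\to\mu$ weakly. Then*

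$$\liminf_{n\to\infty}T\|V_n\|_\infty\ge\frac\pi{\sqrt2}.$$

*If $d=1$, then also $\liminf_{n\to\infty}T\|V_n\|_{\rm rms}\ge\pi/\sqrt2$.*

*Proof.* We treat the amplitude case and the root-mean-square (rms) case together. Passing to a subsequence, we may assume that the relevant norm of $V_n$ converges to some $M<\infty$.

*Escape at the final time.* Take an open set $O$ of measure less than $\epsilon$ with $\mu(O)=1$. By the portmanteau theorem, $\int_{\Omega\setminus O}|\psi_n(T)|^2\to0$. Hence $\limsup\|\psi_n(T)\|_1\le\epsilon^{1/2}$. As $\epsilon$ is arbitrary, $\psi_n(T)\rightharpoonup0$ in $L^2$.

*Equicontinuity.* In the amplitude case, the functions $U(-t)\psi_n(t)$ are uniformly Lipschitz in $L^2$. In the rms case, Lemma 1, its dual and the Christ–Kiselev lemma give, for $|I|\le1$,

$$\|\psi_n\|_{L^4(\Omega\times I)}\le C|I|^{1/8}+C|I|^{1/4}\|V_n\|_{L^2(\Omega\times I)}\|\psi_n\|_{L^4(\Omega\times I)} .$$

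The left-hand side is finite by Lemma 1 and Duhamel's formula, since $V_n$ is bounded. For short $I$ it is therefore at most $2C|I|^{1/8}$, uniformly in $n$. The dual of Lemma 1 then shows that $U(-t)\psi_n(t)$ is uniformly Hölder continuous with exponent $1/4$. Moreover, $\psi_n$ is bounded in $L^4(\Omega\times[0,T])$.

*The weak limit.* By the Arzelà–Ascoli theorem, along a subsequence $\psi_n(t)\rightharpoonup\phi(t)$ for all $t$. The function $U(-t)\phi(t)$ inherits the modulus of continuity, so Lemma 16 applies to $w_n=\psi_n-\phi$. Put $P(t)=\|\phi(t)\|_2^2$. Then $P(0)=1$, $P(T)=0$ and $\|w_n(t)\|_2^2\to1-P(t)$.

Along a further subsequence, $V_n\psi_n\rightharpoonup G$ on $\Omega\times[0,T]$. This convergence is in $L^2$ in the amplitude case. It is in $L^{4/3}$ in the rms case, where also $\phi\in L^4$. The limit solves $i\partial_t\phi=-\Delta\phi+G$.

Apply this equation to the spatial Fourier partial sums of $\phi$, which converge to $\phi$ in $L^2$ or $L^4$, respectively. In the limit, $P$ is absolutely continuous with $\dot P=2\operatorname{Im}\int_\Omega\bar\phi G$. Since $V_n$ is real, every bounded real function $c(t)$ satisfies

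$$\int_0^Tc\,\dot P\,dt=2\lim_{n\to\infty}\int_0^T\!\!\int_\Omega c\,V_n\operatorname{Im}(\bar\phi w_n). \tag{S3}$$

We will take $c_\epsilon=(P(1-P)+\epsilon)^{-1/2}$, for which

$$\Big|\int_0^Tc_\epsilon\dot P\,dt\Big|=\int_0^1\frac{ds}{\sqrt{s(1-s)+\epsilon}}\longrightarrow\pi\qquad(\epsilon\to0). \tag{S4}$$

It remains to bound the left-hand side by $\sqrt2\,MT$. In both cases we use $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$.

*The rms case.* The functions $w_n^2$ and $|w_n|^2$ are bounded in $L^2(\Omega\times[0,T])$. By Lemma 16, they converge weakly in that space to $0$ and $1-P(t)$, respectively. Since $\phi\in L^4$,

$$\int_0^T\!\!\int_\Omega c_\epsilon^2\big(\operatorname{Im}(\bar\phi w_n)\big)^2\to\frac12\int_0^Tc_\epsilon^2P(1-P)\,dt\le\frac T2 .$$

The Cauchy–Schwarz inequality in (S3) gives the bound $2M\sqrt T\sqrt{T/2}=\sqrt2\,MT$.

*The amplitude case.* Fix an interval $I$, a continuous function $\tilde\phi$ on $\Omega\times[0,T]$ and $\lambda>0$. The function $\sigma=\tilde\phi/(|\tilde\phi|+\lambda)$ is continuous and $|\sigma|\le1$. Since $w_n^2$ is bounded in $L^1$, Lemma 16 and uniform approximation give $\int_I\int_\Omega\bar\sigma^2w_n^2\to0$. Therefore

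$$\limsup_n\int_I\!\int_\Omega\big(\operatorname{Im}(\bar\sigma w_n)\big)^2\le\frac12\int_I(1-P)\,dt .$$

Apply the Cauchy–Schwarz inequality to $(|\tilde\phi|+\lambda)\,|\operatorname{Im}(\bar\sigma w_n)|$. Then let $\lambda\to0$ and $\tilde\phi\to\phi$ in $L^2(\Omega\times I)$. This gives

$$\limsup_n\int_I\!\int_\Omega|\operatorname{Im}(\bar\phi w_n)|\le\frac1{\sqrt2}\Big(\int_IP\Big)^{1/2}\Big(\int_I(1-P)\Big)^{1/2}.$$

Insert this in (S3) with $c=\mathbf 1_I$, and shrink $I$ to a point. We obtain $|\dot P|\le\sqrt2\,M\sqrt{P(1-P)}$ almost everywhere, which again gives the bound $\sqrt2\,MT$.

In both cases, (S4) now yields $\pi\le\sqrt2\,MT$. ∎

Together with Corollary 15, this determines the cost in one dimension. For every input and every singular target $\mu$, the infimum of $T\|V\|_{\rm rms}$ over smooth potentials that reach $\mu$ within $\delta$ tends to $\pi/\sqrt2$ as $\delta\to0$. Taking densities that converge to $\mu$ shows that the constant in Theorem 14(b) cannot be lowered for any input when $d=1$.

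**Remark 18 (No common modulus of continuity).** Suppose that real potentials $V_n$ are uniformly bounded and share a modulus of continuity in $x$, uniformly in time. Mollifying $V_n$ in $x$ and smoothing $\psi_0$ changes all the $\psi_n(T)$ by at most a prescribed $\epsilon$. The new solutions satisfy

$$\|\nabla\tilde\psi_n(T)\|_2\le\|\nabla\tilde\psi_0\|_2+T\|\nabla\tilde V_n\|_\infty\le C_\epsilon .$$

By Rellich's theorem, the states $\psi_n(T)$ form a precompact set in $L^2$, so they cannot converge weakly to zero. By the first step of the preceding proof, their densities cannot approach a singular measure. In particular, the amplitude bounds in Theorem 14 cannot be strengthened to target-independent Hölder bounds.
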